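# A Sharp Fourth-Root Law for Comparing the Bayes Errors of Pipelines from Test-Retest Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeatability measures are used to choose among acquisition and preprocessing pipelines before any outcome is collected, in the hope that the winner will predict well whatever the outcome turns out to be. We determine how far this hope can be justified. We assume that a subject's sessions are independent and identically distributed given a latent property, and that outcomes are related to the measurements only through that property. Let $\Delta$ be the largest amount by which the Bayes error of one pipeline exceeds that of another, over all classification tasks with finitely many classes. Scores computed from each pipeline separately, such as discriminability, cannot distinguish $\Delta\approx0$ from $\Delta\approx1/2$. We introduce a joint two-session measure, the retest deficiency $\rho$, and prove that $\Delta\le\rho\le\frac52\Delta^{1/4}$ on arbitrary measurement spaces. In particular, two unlabeled sessions identify the Blackwell order. No measure based on a fixed number of sessions can improve the exponent $1/4$. For $m$ pipelines with at most $d$ values each, observed twice on $n$ subjects, the resulting selection rule has worst-task regret of order at most $(\varepsilon+(d+\log m)/n)^{1/4}$, where $\varepsilon$ is the regret of the best candidate. This rate is minimax when $\varepsilon=0$. It is also minimax when $d\gtrsim\varepsilon^{-4}$ and regret may be measured against a pipeline that is not a candidate. We also quantify the gain from additional sessions at the population level.

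## 1. Introduction

A *pipeline* is a procedure that turns a subject into a measurement, through acquisition followed by preprocessing. In fields such as functional magnetic resonance imaging (fMRI), many reasonable pipelines exist, and one must often be fixed before the questions that the data will serve are known. Test-retest data are then the main evidence available for the choice.

Wang et al. [1] analyze the measures used for this purpose and recommend choosing a pipeline by maximizing discriminability. Their motivation is that the most discriminable measurement should have the best Bayes error, whatever the subsequent task. The supporting result [2] is an upper bound on the Bayes error under an additive-noise model, and an ordering of upper bounds does not order the errors themselves. Others have argued that reliability can diverge from predictive utility, and that prediction itself should be the benchmark [3, 4]. The underlying question is whether unlabeled repeated measurements can tell which pipeline is better for *every* task, and with what precision.

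In this manuscript, we answer that question for classification, assuming conditionally independent and identically distributed sessions and no parametric model. We define a measure from test-retest agreement within and between two pipelines. It bounds their difference in Bayes error on all tasks simultaneously. It vanishes exactly when the first pipeline is at least as good on every task, and it is at most $\frac52\varepsilon^{1/4}$ when the first is never worse by more than $\varepsilon$ (Theorem 1).

The fourth root is unavoidable. We construct two populations with identically distributed repeated measurements. A given pipeline is within $\varepsilon$ of its competitor on every task in the first population, yet loses $c\varepsilon^{1/4}$ on one task in the second. With $K$ classes, the sharp order is $\min\{\sqrt{K\varepsilon},\varepsilon^{1/4}\}$.

We then derive finite-sample rates for selecting among finite-valued pipelines (Theorem 2). A version for classifiers of bounded VC dimension applies to continuous data such as fMRI connectomes. Finally, we show that any fixed number of additional sessions improves the constant but not the exponent (Theorem 3).

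## 2. Review of Existing Approaches

### 2.1 Repeatability Measures

The intraclass correlation coefficient, I2C2, fingerprinting, rank sums and discriminability are reviewed in [1]. Each assigns a number to a pipeline using only that pipeline's repeated outputs. Section 3.2 shows that this shared feature rules out a general guarantee. We do use the classical fact behind these measures, that the covariance of two replicates is the variance of the true score.

### 2.2 Comparison of Experiments

Comparison over all decision problems is due to Blackwell [5]. Its quantitative form is due to Le Cam [6] and, for a fixed number of decisions, Torgersen [7]. Nasser [8] studies a related metric on channels. Equation (2) below is the randomization criterion of this theory, specialized to classification. The theory takes the law of the measurement given the latent state as known. Here that law is unknown and is generally not identifiable.

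Darrin et al. [9] use deficiency to compare embeddings of an observed input and propose a tractable proxy for it. Information-based scores preserve a Blackwell ordering when one holds [10, 11]. Contrastive learning theory bounds downstream risk through redundancy or approximate sufficiency of two views [12, 13], and a recent preprint studies replication in tests for representation loss [14]. We are not aware of an earlier sharp relation between observable repeated measurements and the worst-task difference in Bayes error.

### 2.3 Moment Matching

Repeated measurements reveal only finitely many moments of a latent distribution. Moment matching and polynomial approximation are the standard tools for this situation [15, 16], and square-root losses are familiar from tolerant testing [17, 18]. We use these tools, together with the standard second-moment method for the sampling lower bound. The fourth root in $\varepsilon$ needs a further construction, based on collisions between labels, which is given in Appendix C.

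## 3. Retest Deficiency as a Repeatability Measure

### 3.1 General Model of Repeated Measurements

Each subject has a latent property $V$. One session produces a record $W$, which contains the output of every pipeline under study. Outputs take values in arbitrary measurable spaces and may be dependent within a session. Sessions are independent and identically distributed given $V$. For pipelines $A$ and $B$, we write $(A,B)$ for their outputs in one session and $(A',B')$ for those in another.

A *$K$-class task* is a label $Y\in\{1,\dots,K\}$ that is independent of the sessions given $V$. It is described by its vector of conditional probabilities $y(V)$, which may be any measurable function into the simplex. A randomized classifier $f$ maps an output $A$ to a probability vector. Writing $\bar f(V)=E[f(A)\mid V]$, the Bayes error is
$$\operatorname{err}(A;Y)=1-\sup_fE\langle y,\bar f\rangle .$$
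The quantity of interest is
$$\Delta_K(A,B)=\sup_{Y\text{ with }K\text{ classes}}\{\operatorname{err}(A;Y)-\operatorname{err}(B;Y)\},\qquad \Delta_\infty=\sup_K\Delta_K .$$
It lies in $[0,1]$ and is nondecreasing in $K$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $x_+$ and $x_-$ for positive and negative parts.

### 3.2 The Limitation of Separate Scores

**Proposition 1.** *For every $N\ge2$ there are finite-valued pipelines $A,B$ whose repeated outputs have the same distribution, for any number of sessions, while*
$$\Delta_\infty(A,B)\le\frac1N,\qquad \Delta_2(B,A)\ge\frac12-\frac1{2N}.$$

*Proof.* Let $V$ consist of fair bits $b_1,\dots,b_N$ and a uniform $G\in\{0,\dots,N-1\}$, all independent. In every session, $A$ reports the first $G$ bits and $B$ reports the first $(G-1)\bmod N$ bits. The two strings have the same law, and $A$ determines $B$ unless $G=0$. Take $Y=b_G$ if $G\ge1$ and $Y=b_N$ otherwise. The Bayes errors of $A$ and $B$ are $1/(2N)$ and $1/2$. ∎

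Every measure in Section 2.1 ties these two pipelines. A general guarantee therefore requires their joint distribution.

### 3.3 Definition of Retest Deficiency

For $J$-class randomized classifiers $f$ of $A$ and $g$ of $B$, define
$$Q_J(A,B)=\sup_g\inf_f\;E\big\langle g(B)-f(A),\;g(B')-f(A')\big\rangle .$$
In terms of predicted labels, the expectation is
$$P\{g(B)=g(B')\}+P\{f(A)=f(A')\}-2P\{g(B)=f(A')\}.$$
Thus $Q_J$ is small when every labeling made from $B$ can be imitated from $A$, up to a discrepancy that does not repeat across sessions.

For $K\in\{2,3,\dots,\infty\}$, the *retest deficiency* is
$$\rho_K(A,B)=\inf_{J\in\mathbb N,\;1\le J\le K}\Big\{\sqrt{Q_J(A,B)}+J^{-1/2}\,\mathbf 1\{J<K\}\Big\}. \tag{1}$$
It depends only on the law of two sessions, and it requires no distance on the measurements.

### 3.4 Relationship Between Retest Deficiency and Bayes Error

Let $\omega_K(\varepsilon)=\min\{\sqrt{K\varepsilon},\varepsilon^{1/4}\}$ for finite $K$, and $\omega_\infty(\varepsilon)=\varepsilon^{1/4}$.

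**Theorem 1 (Fourth-Root Law).** *Under the model of Section 3.1, let $K\in\{2,3,\dots,\infty\}$.*

*(a) For any two pipelines,*
$$\Delta_K\le\rho_K\le\tfrac52\,\omega_K(\Delta_K).$$

*(b) For every $\varepsilon\in(0,1]$ there are two models, with finite-valued pipelines and the same law of $(A,B,A',B')$, such that $\Delta_\infty(A,B)\le\varepsilon$ in one and $\Delta_K(A,B)\ge c\,\omega_K(\varepsilon)$ in the other.*

By (b), any function of the two-session law that always bounds $\Delta_K$ from above is at least $c\,\omega_K(\varepsilon)$ in some model with $\Delta_K\le\varepsilon$. Hence (a) is optimal up to a constant. Part (b) is proved in Appendices B–D. The proof of (a) is short, and we give it here.

*Proof of (a).* Put $u=\bar g-\bar f$, a function of $V$. Its coordinates lie in $[-1,1]$ and sum to zero. By definition,
$$\Delta_J=\sup_g\sup_y\inf_fE\langle y,u\rangle .$$
The functions $y$ form a weakly compact convex subset of $L^2$, the functions $\bar f$ form a convex subset, and the objective is continuous and affine in each. Sion's minimax theorem [19] therefore allows the inner supremum and infimum to be exchanged, which gives
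$$\Delta_J=\sup_g\inf_fE\max_ku_k. \tag{2}$$

Conditional independence of the sessions gives $Q_J=\sup_g\inf_fE\|u\|_2^2$. We have $\max_ku_k\le\|u\|_2$, and also
$$\|u\|_2^2=\sum_ku_k(1+u_k)\le J\max_ku_k .$$
Consequently,
$$\Delta_J^2\le Q_J\le J\Delta_J. \tag{3}$$

Next we show that
$$\Delta_\infty\le\Delta_J+J^{-1/2}. \tag{4}$$
Given a task $Y$, let $h$ send its labels independently and uniformly into $J$ groups. Then $\operatorname{err}(B;h(Y))\le\operatorname{err}(B;Y)$ for every $h$. Let $q$ be the posterior of $Y$ given $A$. If a group has total posterior mass $T$ and largest member $q_*$, then
$$(T-q_*)^2\le T^2-Tq_*\le\sum_{i\ne i'}q_iq_{i'}\mathbf 1\{h(i)=h(i')\}.$$
The last sum has mean at most $1/J$ over $h$. So the largest group mass exceeds $\max_iq_i$ by at most $J^{-1/2}$ on average. This says that $E_h\operatorname{err}(A;h(Y))\ge\operatorname{err}(A;Y)-J^{-1/2}$, and (4) follows.

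Inequalities (3) and (4) give $\Delta_K\le\rho_K$. For the other direction, write $\varepsilon=\Delta_K$, so that $Q_J\le J\varepsilon$ for $J\le K$. If $\varepsilon=0$, then $\rho_K=0$. If $K\le\varepsilon^{-1/2}$, take $J=K$ in (1). Otherwise take $J=\lceil\varepsilon^{-1/2}\rceil$, which gives $\rho_K\le(\sqrt2+1)\varepsilon^{1/4}$. ∎

In particular, $\rho_\infty=0$ if and only if every $Q_J$ vanishes. In that case every decision rule based on $B$ with finitely many actions can be imitated from $A$, arbitrarily well in $L^2$. So $A$ is at least as good for every bounded loss on finitely many actions. For finite-valued pipelines, taking $g$ to be the identity shows that $\rho_\infty=0$ exactly when $B$ is a garbling of $A$ for almost every $V$. *Two sessions identify the Blackwell order, although they need not identify the latent model.*

## 4. Selecting a Pipeline from Test-Retest Data

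Let $\mathcal C$ be a set of candidate pipelines and $\mathcal R$ a set of reference pipelines, all recorded in each session. One may take $\mathcal R=\mathcal C$, or include a reference that is too costly for routine use. Define
$$\operatorname{reg}(A)=\max_{B\in\mathcal R}\Delta_K(A,B),\qquad \varepsilon_*=\min_{A\in\mathcal C}\operatorname{reg}(A).$$
The regret compares $A$ with an analyst who may use a different reference for every task. If some candidate is best for all tasks, then $\varepsilon_*=0$.

Suppose that $n$ independent subjects are measured twice. Define $\hat Q_J$ by replacing the expectation in $Q_J$ with the sample mean, and define $\hat\rho_K$ by putting $(\hat Q_J)_+$ into (1). Select
$$\hat A\in\operatorname*{argmin}_{A\in\mathcal C}\;\max_{B\in\mathcal R}\hat\rho_K(A,B).$$
This rule does not need to know $\varepsilon_*$. Below, a *design* specifies $\mathcal C$, $\mathcal R$ and the output spaces.

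**Theorem 2 (Minimax Selection).** *Let $m,d\ge2$ and $K\in\{2,\dots,\infty\}$. Consider designs with $|\mathcal C|,|\mathcal R|\le m$ in which each pipeline takes at most $d$ values. Put $\kappa=\min\{1,(d+\log m)/n\}$.*

*(a) In every model,*
$$E\operatorname{reg}(\hat A)\le\tfrac52\,\omega_K(\varepsilon_*)+C\kappa^{1/4}.$$

*(b) For every $\varepsilon\in[0,1]$ there is a design with $\mathcal R=\mathcal C$ in which every selection rule, possibly randomized, has expected regret at least $c(\sqrt\varepsilon+\kappa^{1/4})$ in some model with $\varepsilon_*\le\varepsilon$.*

*(c) If $\varepsilon\in(0,1]$, $d\ge C\varepsilon^{-4}$, and a reference outside $\mathcal C$ is allowed, the lower bound in (b) improves to $c(\omega_K(\varepsilon)+\kappa^{1/4})$.*

Under the conditions of (c), the minimax regret over all classification tasks is therefore of order
$$\min\Big\{1,\Big(\varepsilon+\frac{d+\log m}{n}\Big)^{1/4}\Big\}.$$
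When $\mathcal R=\mathcal C$, the rule is minimax for $\varepsilon=0$, and for every $\varepsilon$ if $K$ is bounded.

The proof also gives a noninferiority statement. With probability at least $1-\eta$, simultaneously for all candidates and references,
$$\Delta_K(A,B)\le\hat\rho_K(A,B)+C\Big(\frac{d+\log(m/\eta)}n\Big)^{1/4}. \tag{5}$$

For continuous outputs one can restrict the classifiers instead.

**Proposition 2.** *Let $K$ be finite, let $|\mathcal C|,|\mathcal R|\le m$, and allow arbitrary output spaces. Give each pipeline a countable family of classifiers whose decision regions lie in a class of VC dimension at most $d$. Define regret using the best error within each family, and compute $\hat Q_K$ over the convex hulls of the families. Then a candidate minimizing $\max_{B\in\mathcal R}\hat Q_K(A,B)$ has expected regret at most $\sqrt{K\varepsilon_*}+C\sqrt K\,\kappa^{1/4}$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix D.

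## 5. Additional Repeated Measurements

To isolate the value of more sessions, take $K=\infty$ and suppose that the joint law of $s$ sessions is known exactly. Let $R_s(\varepsilon)$ be the minimax expected regret over models with $\varepsilon_*\le\varepsilon$, maximized over designs. Here $\mathcal C$ and $\mathcal R$ are any finite sets, not necessarily equal, and the output spaces are arbitrary.

**Theorem 3 (Value of Additional Sessions).** *Let $s\ge2$, $0<\varepsilon\le1/(2s)$ and $S=s\min\{s,\log(1/\varepsilon)\}$.*

*(a) If $\varepsilon\le S^{-3}$, then $R_s(\varepsilon)\asymp(\varepsilon/S)^{1/4}$.*

*(b) If $\varepsilon>S^{-3}$, then $c/(s\log s)\le R_s(\varepsilon)\le C(\log s)/s$.*

*Moreover, in every model the law of $s$ sessions determines $\Delta_\infty$ to within $C(\log s)/s$. Hence $R_s(\varepsilon)\le\varepsilon+C(\log s)/s$ for all $\varepsilon\in[0,1]$.*

For fixed $s$ and small $\varepsilon$, the regret is of order $\varepsilon^{1/4}/\sqrt s$. The lower bound comes from an indistinguishable pair of models as in Theorem 1(b). It therefore also shows that no fixed number of sessions improves the exponent in Theorem 1. The proofs are in Appendices D and E.

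## 6. Discussion

Unlabeled test-retest data can justify a choice of pipeline for every classification task at once. The relevant quantity is the repeatability of the *discrepancy* between pipelines. A discrepancy that does not repeat across sessions has no effect on accuracy for any outcome in our model. Studies that compare pipelines should therefore apply them to the same subjects and retain the between-pipeline agreement.

The exponent $1/4$ results from two separate losses. Replicates reveal a second moment, which cannot distinguish a small discrepancy in many subjects from a large one in a few. In addition, a pipeline can spread its shortfall over $K$ labels, which divides the cost in classification error by $K$. Together these give $\sqrt{K\varepsilon}$, and inequality (4) stops the growth at $K\approx\varepsilon^{-1/2}$.

Several limitations remain. Batch effects and outcomes that depend on a session's transient state fall outside the model. A stable artifact is part of $V$, so a pipeline that removes it is penalized on tasks that concern the artifact. We do not give an efficient algorithm for computing $\hat\rho_K$, and we have not optimized the condition $d\ge C\varepsilon^{-4}$. Lastly, for selection with $\mathcal R=\mathcal C$ and $K=\infty$, our bounds place the dependence on $\varepsilon$ between $\varepsilon^{1/2}$ and $\varepsilon^{1/4}$, and we have not determined the exponent in that case.

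## Appendix A. Estimation of Retest Deficiency

*Proof of Theorem 2(a) and (5).* Grothendieck's inequality [20] states that, for a real matrix $H$ and vectors $v_x,w_{x'}$ of Euclidean norm at most one,
$$\Big|\sum H_{xx'}\langle v_x,w_{x'}\rangle\Big|\le2\max_{\sigma_x,\tau_{x'}=\pm1}\Big|\sum H_{xx'}\sigma_x\tau_{x'}\Big|.$$
Let $\xi$ be the largest absolute difference between the sample and population means of $\sigma(X)\tau(\tilde X')$, over all pairs of pipelines $X,\tilde X$ and all sign functions $\sigma,\tau$. Expand the inner product in $Q_J$ into four terms, and apply the inequality to the difference between the empirical and true joint probability tables. This gives $|\hat Q_J-Q_J|\le8\xi$ for every $J$. Hence $|\hat\rho_K-\rho_K|\le\sqrt{8\xi}$, and Theorem 1(a) yields
$$\operatorname{reg}(\hat A)\le\tfrac52\omega_K(\varepsilon_*)+2\sqrt{8\xi}.$$
By Hoeffding's inequality and a union bound,
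$$P(\xi>x)\le2(2m)^24^de^{-nx^2/2}.$$
This proves (5). Integrating the tail, and using $\operatorname{reg}\le1$, proves (a). ∎

*Proof of Proposition 2.* The proofs of (2) and (3) apply to any convex families of classifiers. By bilinearity, $|\hat Q_K-Q_K|$ is at most $4K$ times the largest sampling error over events $\{X\in F,\ \tilde X'\in\tilde F\}$, where $F,\tilde F$ are decision regions. By Sauer's lemma, these events pick out at most $(2m)^2(eN/d)^{2d}$ subsets of any $N\ge d$ points. Their VC dimension is therefore at most $C(d+\log m)$. A class of VC dimension $v$ has expected uniform sampling error at most $C\sqrt{v/n}$ [20]. Applying (3) to the selected candidate and to the best candidate finishes the proof. ∎

## Appendix B. Matching Moments at an Asymmetric Cost

We use two inequalities of the Markov brothers [21]. A polynomial of degree at most $s$ that is bounded by one on an interval of length $R$ has derivative bounded by $2s^2/R$ there. If it is bounded by one on $[-1,1]$, its $i$th derivative at zero is bounded by $s^i$.

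**Lemma 1 (Moment Matching).** *Let $s\ge2$, $M\ge3$, $\Gamma=s\min\{s,\log M\}$ and $0<a\le1/(404\Gamma)$. There are probability laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $s$ moments such that*
$$E_{\nu_0}\big[(\alpha-a)_++M(\alpha-a)_-\big]\le202a^2\Gamma,\qquad \nu_1\{0\}\ge\tfrac13,\qquad\nu_1\{2a\}\ge\tfrac13 .$$

*Proof.* For a polynomial $q$ of degree at most $s$, put
$$\|q\|=\max\Big\{\sup_{[0,1]}|q|,\ M^{-1}\sup_{[-1,0]}|q|\Big\}.$$
We first show that
$$|q'|\le101\,\Gamma\|q\|\quad\text{on }[0,1/s]. \tag{6}$$
Assume $\|q\|=1$ and put $\ell=\log M\ge1$. If $s\le\ell$, Markov's inequality on $[0,1]$ suffices. Otherwise let $q_*$ be the Taylor polynomial of $q$ at zero of degree $N=\lceil4\ell\rceil\le5\ell$. We have $|q^{(i)}(0)|\le Ms^i$ and
$$\sum_{i\ge N}\frac{\ell^i}{i!}\le e^{-N+e\ell}\le\frac1M .$$
Thus $|q-q_*|\le1$ and $|q'-q_*'|\le s$ on $[0,\ell/s]$. Markov's inequality on this interval gives $|q_*'|\le4N^2s/\ell\le100s\ell$, which proves (6).

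Let $I=[-1,0]\cup[2a,1]$. Let $w=M$ on the first interval and $w=1$ on the second, and put $\|q\|_I=\sup_I|q|/w$. By (6), $\|q\|\le\|q\|_I+202a\Gamma\|q\|$, so $\|q\|\le2\|q\|_I$. Therefore
$$|q(2a)-q(0)|\le404a\Gamma\|q\|_I .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ with $q(2a)-q(0)=\int q\,d\mu$ for all such $q$, and $\int w\,d|\mu|\le404a\Gamma\le1$.

Set $\sigma(dx)=a\,\mu(dx)/(x-a)$. Since $|x-a|\ge a$ on $I$, we have $|\sigma|(I)\le1$. For a polynomial $p$ of degree at most $s$, taking $q(x)=(p(x)-p(a))/(x-a)$ gives
$$p(0)+p(2a)-2p(a)=\int(p(x)-p(a))\,\sigma(dx).$$
Hence the positive measures
$$(2-\sigma(I))\delta_a+\sigma_+\qquad\text{and}\qquad\delta_0+\delta_{2a}+\sigma_-$$
have equal moments of orders $0,\dots,s$. Their common mass lies in $[2,3]$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. The expectation in the lemma is at most $\frac12\int w|x-a|\,d|\sigma|\le202a^2\Gamma$. ∎

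## Appendix C. Two Indistinguishable Populations

**Lemma 2 (Main Construction).** *Let $s\ge2$ and $r\ge40$ be integers, $M=8r^2$ and $\Gamma=s\min\{s,\log M\}$. Suppose $0<a\le\min\{1/(404\Gamma),1/(8r)\}$, and put $\gamma=a^2\Gamma/M$. There are two models with the same law of $s$ sessions such that*
$$\Delta_\infty(A,B)\le14\gamma\ \text{ in the first},\qquad \Delta_M(A,B)\ge a/300\ \text{ in the second}.$$
*Each pipeline takes at most $CM^3\gamma^{-2}\log(1/\gamma)$ values.*

Part of the output of $A$ will be a list that contains a hidden label. The list is slightly too weak to match $B$ at guessing that label. Once labels are merged into classes, collisions within the list make it strong enough. If many labels remain unmerged, $A$ uses a second signal, whose error is then spread over many classes.

*Proof.* **Step 1: the models.** Let $V=(Z,\alpha)$, where $Z$ is uniform on $[M]=\{1,\dots,M\}$ and $\alpha$ is independent of $Z$. The law of $\alpha$ is $\nu_0$ in the first model and $\nu_1$ in the second. Put
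$$t=16r,\qquad \beta=a/16,\qquad p=\tfrac56\beta t,$$
so that $\beta\le p\le1/8$.

Pipeline $B$ reports $Z$ with probability $\frac14+\beta$, and otherwise reports a fresh uniform point of $[M]$. Conditionally independently, $A$ chooses and reveals one of three modes.

- *Two-point mode*, with probability $1/2$. It reports an ordered pair consisting of $Z$ and a fresh uniform point, with $Z$ placed first with probability $(1+\alpha)/2$.
- *List mode*, with probability $p$. It reports a uniformly chosen $t$-subset containing $Z$.
- *Blank mode*, otherwise. It reports nothing more.

Given $V$, all one-session probabilities are affine in $\alpha$. So the two models have the same law of $s$ sessions. The list is marginally a uniform $t$-subset, and given the list, $Z$ is uniform on it.

**Step 2: the second model.** Let $Y=Z$ when $\alpha=0$, and let $Y$ be an independent uniform point otherwise. On $\{\alpha\ne0\}$ every classifier has accuracy $1/M$. On $\{\alpha=0\}$, the best accuracy of $B$ is
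$$\tfrac14+\beta+(\tfrac34-\beta)/M,$$
and that of $A$ is
$$\tfrac12\Big(\tfrac12+\tfrac1{2M}\Big)+\frac pt+\frac{1/2-p}M=\tfrac14+\tfrac56\beta+(\tfrac34-p)/M .$$
Hence $\Delta_M(A,B)\ge\frac13\cdot\frac\beta6=a/288$.

**Step 3: two ways to use the list.** Fix a perfect matching of $[M]$. The *matching rule* chooses a matched pair having the largest intersection with the list, breaking ties uniformly. By symmetry, its output given $Z$ is a mixture of the pair containing $Z$, with some weight $\lambda_1$, and a uniform matched pair.

The number of matched pairs inside a uniform $t$-subset has mean $t(t-1)/(2(M-1))\ge15$. The indicators of these events are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the list contains a matched pair with probability at least $14/15$. The rule is therefore correct with probability at least $(2-\frac1{15})/t$, and
$$\lambda_1\ge\frac{2-1/15}t-\frac2M\ge\frac{1.8}t .$$

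Next fix $L\subset[M]$ with $|L|=M/4$. The *search rule* chooses a uniform point of $L$ in the list, or a uniform point of $L$ if there is none. Given $Z=z\notin L$, its output is uniform on $L$. Given $Z=z\in L$, its output is a mixture of $z$, with some weight $\lambda_2$, and a uniform point of $L$. The list misses $L$ with probability at most $(3/4)^t$, so
$$\lambda_2\ge\frac{4(1-(3/4)^t)}t-\frac4M\ge\frac{3.6}t .$$
Put $x_i=\beta/\lambda_i$. These bounds give $x_1+x_2\le p$.

**Step 4: imitating an arbitrary classifier in the first model.** Fix a task and a deterministic Bayes rule $g$ for $B$. It partitions $[M]$ into classes. Choose one point from every class of odd size, and split the remaining points into pairs within classes. The number of chosen points is even.

- *Case I.* If at most $M/4$ points were chosen, add whole pairs to them to form a set $L$ of size $M/4$.
- *Case II.* Otherwise, let $L$ be the set of chosen points. They all belong to different classes.

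Keep the pairs outside $L$, and match the points of $L$ arbitrarily among themselves.

Let $e(z)$ be the basis vector of the class $g(z)$. Let $\bar e$ and $\bar e_L$ be its averages over $[M]$ and over $L$, and put
$$h(z)=(e(z)-\bar e_L)\mathbf 1\{z\in L\}.$$
Suppressing the argument $Z$, the vector to be imitated is
$$\bar g=(\tfrac14+\beta)e+(\tfrac34-\beta)\bar e .$$

We construct a randomized classifier $f$ of $A$. Using auxiliary randomization, apply the matching rule on a part of the list mode that has total probability $x_1$. If the resulting pair is outside $L$, report its class. If it is inside $L$, draw a class from $\bar e_L$. The contribution to $\bar f$ is
$$\beta(e-h)+(x_1-\beta)\bar e. \tag{7}$$

*Case I.* In the two-point mode, report the class of a randomly chosen entry. This contributes $(e+\bar e)/4$. On another part of the list mode, of probability $x_2$, report the class of the point found by the search rule. This contributes $\beta h+x_2\bar e_L$. On the remaining event, of probability $\frac12-x_1-x_2$, ignore the data and draw a class so as to contribute
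$$(\tfrac12-x_1)\bar e-x_2\bar e_L .$$
This vector has the right total mass. It is nonnegative because $\bar e\ge\bar e_L/4$ coordinatewise and $x_1+x_2\le1/8$. Adding these contributions to (7) gives $\bar f=\bar g$ exactly.

*Case II.* Modify the two-point rule as follows. If both entries lie in $L$, then with probability $M/(4|L|)\le1$ use the first entry in place of a random one. Given $Z\in L$, the other entry lies in $L$ with probability $|L|/M$. So the modification adds
$$\frac12\cdot\frac{M}{4|L|}\cdot\frac{|L|}M\cdot\frac\alpha2\,h=\frac\alpha{16}h$$
to the contribution $(e+\bar e)/4$. On the remaining event, of probability $\frac12-x_1$, draw a class from $\bar e$. Adding (7) gives
$$u=\bar g-\bar f=\frac{a-\alpha}{16}\,h .$$
Every coordinate of $\bar e_L$ is at most $1/|L|$, so
$$\max_ku_k\le\frac1{16}\Big(\frac{(\alpha-a)_+}{|L|}+(\alpha-a)_-\Big)\mathbf 1\{Z\in L\}.$$
Under $\nu_0$, Lemma 1 gives $E\max_ku_k\le202a^2\Gamma/(16M)\le13\gamma$.

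In both cases, $f$ loses at most $13\gamma$ in accuracy relative to $g$. It uses only the classes in the range of $g$, of which there are at most $M$.

**Step 5: reducing the number of lists.** For $\theta\in[0,1]^{M\times M}$ and a $t$-subset $T$, put
$$H_\theta(T)=\max_k\frac1t\sum_{z\in T}\theta_{zk}.$$
The best list-mode accuracy using at most $M$ specified classes is $EH_\theta(T)$, where $\theta_{zk}=P(Y=k\mid Z=z)$ for those classes and any unused columns are zero.

Draw $N$ independent uniform $t$-subsets, and form the indexed family of their $MN$ cyclic shifts. The function $H_\theta$ is 1-Lipschitz in $\theta$ for the maximum norm. Apply Hoeffding's inequality to the $N$ independent averages over shifts, and take a union bound over a $\gamma/4$-net. For some $N\le CM^2\gamma^{-2}\log(1/\gamma)$, this gives a family whose average of $H_\theta$ is within $\gamma$ of $EH_\theta(T)$ for all $\theta$.

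Let the list mode now report a uniform member of this family among those containing $Z$. Each point belongs to exactly $Nt$ members. So the reported member is marginally uniform, and $Z$ is again uniform on it. The accuracy bounds in Steps 2 and 4 change by at most $\gamma$, and $a/288-\gamma\ge a/300$. The session probabilities remain affine in $\alpha$, and $A$ takes at most $M^2+MN+1$ values. ∎

## Appendix D. Proofs of the Lower Bounds

**A binary construction.** Apply Lemma 1 with $s=2$, $M=3$ and $a=c_0\sqrt\varepsilon$, where $c_0$ is a small absolute constant. Let $B$ be a Bernoulli variable with mean $(1+\alpha)/2$, and let $A$ be constant. Under $\nu_0$, imitating $B$ by a coin of mean $(1+a)/2$ shows that
$$\Delta_\infty(A,B)\le\tfrac12E|\alpha-a|\le\varepsilon .$$
Under $\nu_1$, equation (2) gives $\Delta_2(A,B)\ge\frac12\inf_xE|\alpha-x|\ge a/3$.

For selection, take two such bits, driven by independent $\alpha_1,\alpha_2$, and let both be candidates and references. Assign the laws $(\nu_1,\nu_0)$ in one model and $(\nu_0,\nu_1)$ in the other. The bit driven by $\nu_1$ has regret at most $\varepsilon$. The other bit has regret at least $a/3$, by the same calculation conditional on its own parameter. The observable laws coincide, so every rule has expected regret at least $a/6$ in one of the models.

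**Proof of Theorem 1(b).** For $K<12800$, the binary construction suffices. Otherwise apply Lemma 2 with $s=2$ and
$$r=\min\big\{\lfloor\sqrt{K/8}\rfloor,\ \lceil40\varepsilon^{-1/4}\rceil\big\},\qquad a=c_0r\sqrt\varepsilon,$$
omitting the first term when $K=\infty$. Then $M\le K$, $\Gamma=4$, $ar\le41^2c_0$ and $\gamma=c_0^2\varepsilon/2$. For small $c_0$ the hypotheses hold and $14\gamma\le\varepsilon$. Also $a\asymp\omega_K(\varepsilon)$, as required. Since $M\le C\varepsilon^{-1/2}$, the pipelines take at most $C\varepsilon^{-4}$ values. ∎

**From comparison to selection.** In Lemma 2, let $V=(Z,\alpha_1,\alpha_2)$ have independent components. Build a candidate $A_i$ from $(Z,\alpha_i)$ for $i=1,2$, and use $B$ as the only reference. The three outputs are conditionally independent. Exchanging the laws $\nu_0,\nu_1$ between $\alpha_1$ and $\alpha_2$ leaves the law of $s$ sessions unchanged. In both models $\varepsilon_*\le14\gamma$. For $K\ge M$, every rule has expected regret at least $a/600$ in one of them.

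**Proof of Theorem 2(b) and (c).** The constructions above supply the terms $\sqrt\varepsilon$ and $\omega_K(\varepsilon)$. We may choose the design according to which term is larger, so it remains to prove the bound $c\kappa^{1/4}$ with $\varepsilon_*=0$ and $\mathcal R=\mathcal C$.

Let $N=\lfloor d/2\rfloor$, and let $V$ be a fair sign. Take $m$ conditionally independent pipelines with values $(i,b)\in[N]\times\{\pm1\}$. All are uniform noise except pipeline $j$, for which
$$P\{(i,b)\mid V\}=\frac{1+\theta Vb\tau_i}{2N},\qquad\tau\in\{\pm1\}^N .$$
Pipeline $j$ has regret zero. The task $Y=V$ shows that every other pipeline has regret at least $\theta/2$.

Let $P_j$ be the law of the data, averaged over uniform $\tau$, and let $P_0$ be the law when all pipelines are noise. Given $\tau$, one subject's likelihood ratio is $1+\theta^2bb'\tau_i\tau_{i'}$. Therefore
$$E_0(dP_j/dP_0)^2=E(1+\theta^4U^2)^n\le Ee^{n\theta^4U^2},$$
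where $U$ is the mean of $N$ independent fair signs. Choose
$$\theta^4=\min\big\{1,\ n^{-1}\max(N/4,\tfrac12\log m)\big\}.$$
We have $|U|\le1$, and $Ee^{\lambda U^2}\le(1-2\lambda/N)^{-1/2}$ for $0\le\lambda<N/2$. So the second moment is at most $\sqrt m$. By the Cauchy–Schwarz inequality, any rule $\hat\jmath$ satisfies
$$\frac1m\sum_jP_j(\hat\jmath=j)\le\frac{m^{1/4}}m\sum_j\sqrt{P_0(\hat\jmath=j)}\le m^{-1/4}\le2^{-1/4}.$$
Its expected regret is thus at least $c\theta\ge c\kappa^{1/4}$ for some $(j,\tau)$. ∎

**Lower bounds in Theorem 3.** Put
$$\delta=\min\{(\varepsilon/S)^{1/4},\,1/S\},\qquad r=\lceil40/\delta\rceil,\qquad a=c_0\delta .$$
Since $1\le S\le s^2\le\varepsilon^{-2}$ and $\varepsilon\le1/4$, we have $\log M\le C\log(1/\varepsilon)$, and hence $\Gamma\le CS$. For small $c_0$, Lemma 2 applies and $14\gamma\le Cc_0^2\delta^4S\le\varepsilon$. Thus $R_s(\varepsilon)\ge c\delta$.

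This is the lower bound in (a). In case (b), $\delta=1/S$ and $\varepsilon>s^{-6}$, so $\delta\ge1/(6s\log s)$. ∎

## Appendix E. Upper Bounds for Additional Sessions

Suppose that $P$ is a polynomial of degree at most $s$ in $u=\bar g-\bar f$. Then $EP(u)$ is determined by the law of $s$ sessions, because each factor of a monomial can be evaluated on a different session. The same holds for $\sup_g\inf_fEP(u)$. We choose $P$ in two ways.

**Upper bound in Theorem 3(a).** Let $T_k$ be the Chebyshev polynomial of degree $k$. For odd $j$, define
$$\psi(x)=\frac1{2j}\int_0^x\frac{T_j(v)^2}{v^2}\,dv,\qquad \varphi(x)=\frac x2\big\{T_k(1+2\psi(x))-1\big\}.$$
The polynomial $\psi$ is odd and increasing, and $\varphi$ has degree $1+k(2j-1)$.

Since $|T_j(v)|=|\sin(j\arcsin v)|$, the integrand is at most $\min(j^2,v^{-2})$, and it is at least $4j^2/\pi^2$ on $[0,1/j]$. Thus
$$\tfrac15\min(jx,1)\le\psi(x)\le\min(jx,1)\qquad(0\le x\le1).$$
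Now $|T_k|\le1$ on $[-1,1]$, while $T_k$ is convex on $[1,3]$ with $T_k(1)=1$, $T_k'(1)=k^2$ and $T_k(3)\le6^k$. It follows that
$$0\le\varphi(x)\le|x|\ \text{ on }[-1,0],\qquad \tfrac15k^2x\min(jx,1)\le\varphi(x)\le6^kjx^2\ \text{ on }[0,1].$$

For $J$-class classifiers, let $Q^\varphi=\sup_g\inf_fE\sum_i\varphi(u_i)$. We have
$$\sum_i(u_i)_-=\sum_i(u_i)_+\le\min\{1,J\max_iu_i\}.$$
Combining these bounds with (2) and Jensen's inequality gives
$$Q^\varphi\le(J+6^kj)\Delta_J,\qquad \Delta_J\le\frac{5Q^\varphi}{k^2}+\sqrt{\frac{5Q^\varphi}{k^2j}}. \tag{8}$$

Put $\delta=(\varepsilon/S)^{1/4}\le1/S$, $J=\lceil\delta^{-2}\rceil$ and $k=\max\{1,\lfloor S/(8s)\rfloor\}$. Let $j$ be the largest odd integer with $1+k(2j-1)\le s$. Then $j\ge(s-1)/(5k)$, and so $k^2j\ge S/160$. Also $j\le s\le1/\delta$ and $6^k\le6\varepsilon^{-1/4}\le6/\delta$.

Select the candidate minimizing $\max_{B\in\mathcal R}Q^\varphi(A,B)$. By the first inequality in (8), the minimum is at most $8\varepsilon/\delta^2=8\delta^2S\le8\delta$. By the second, the selected candidate has $\Delta_J\le120\delta$ against every reference. Inequality (4) bounds its regret by $121\delta$. ∎

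**The additive bound.** Take $J=s^2$, $b=\lceil\log J\rceil\ge2$ and $\tau=s/(2e)$. Let $\zeta_1,\dots,\zeta_J$ be independent, with density proportional to $(\sin x/x)^{2b}$. The normalizing integral is at least $2(\sin1)^{2b}$, so
$$E|\zeta_i|\mathbf 1\{|\zeta_i|>2\}\le2(2\sin1)^{-2b}\le2e^{-b}.$$
Hence $E\max_i|\zeta_i|\le4$. The function
$$F(u)=E\max_i(u_i+2b\zeta_i/\tau)$$
is therefore within $8b/\tau$ of $\max_iu_i$.

The density $k_0$ of $2b\zeta_i/\tau$ is entire of exponential type $\tau$. Bernstein's inequality for integrable functions of that type [22] gives $\|k_0^{(i)}\|_{L^1}\le\tau^i$. So the $s$th derivative of the product density in direction $u$ has $L^1$ norm at most $(\tau\|u\|_1)^s\le(s/e)^s$, using $\|u\|_1\le2$.

Differentiate $F(xu)$ in $x$ once on the maximum, whose directional derivative is bounded by $\|u\|_\infty\le1$, and $s$ more times on the density. This gives
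$$\Big|\frac{d^{s+1}}{dx^{s+1}}F(xu)\Big|\le(s/e)^s\le s! .$$
The Taylor polynomial $P$ of $F$ at zero, of degree $s$, thus satisfies
$$|P(u)-\max_iu_i|\le\frac{8b}\tau+\frac1{s+1}$$
for every difference $u$ of two probability vectors.

By (2) and (4), $\sup_g\inf_fEP(u)$ is within $C(\log s)/s$ of $\Delta_\infty$. Selecting the candidate that minimizes its maximum over references gives regret at most $\varepsilon_*+C(\log s)/s$. This proves the last assertion of Theorem 3 and the upper bound in part (b). ∎
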